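\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbf 1}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\setlist[itemize]{leftmargin=*,itemsep=0.5em}
\setlist[enumerate]{leftmargin=*,itemsep=0.3em}

\title{Gaussian Bandits at a Fixed Parameter:\\
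Sharp Minimax Lower Bounds and the Value of Rejected Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy that picks one of $K$ fresh Gaussian vectors in $\R^d$ per round cannot alter the limiting spectrum of its design, or the first-order Bayesian uncertainty, when $\log K=o(d)$. We show that no comparable guarantee holds for one coordinate of a fixed parameter, whichever estimator is used. With $n\asymp d$ observations the Bayes risk of a coordinate is bounded. Its minimax risk over parameters and policies has order $d$ if only the selected arms are recorded, and order $d\min\{1,K\log K/\log d\}$ if the rejected arms are recorded too, for every $K\geq2$. For fixed $K$, the parametric rate returns at a sharp threshold of order $d\log d$. We determine the threshold, the exponent of the risk below it, and the leading constant above it. With two arms the threshold is $\frac{\pi}{\pi-2}\,d\log d$ without the rejected arms and $\frac{\pi}{4}\,d\log d$ with them, although rejected arms do not enter the likelihood of the parameter. The lower bounds come from policies that conceal a shift of the parameter by coupling two Gaussian vectors so that they agree in one coordinate.
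\end{abstract}

\section{Introduction}\label{sec:intro}
A choice among a few independent Gaussian vectors is a weak form of adaptivity. Every direction is explored in every round, and the law of the chosen vector has a bounded density with respect to a Gaussian law. \citet{MB2026} turn this weakness into a universality theorem. When the sample size is proportional to the dimension, all causal policies produce the Marchenko--Pastur law. Under a Gaussian prior they also produce the same average posterior variance per coordinate. Those authors point out that their uncertainty statements are Bayesian, and they make no claim at a fixed parameter.

This paper determines how much survives at a fixed parameter when the target is one coordinate. The analyst knows the law of the candidates, the noise level, and a bound on the parameter, and wants a guarantee that holds for all policies. In the proportional regime almost nothing survives. Given the selected arms and their rewards, no estimator improves on the constant estimator zero by more than a constant factor. Two candidates per round are enough for this.

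The obstruction lasts for a number of rounds that we compute to first order. Write $\kappa_K$ for the expected minimum of $K$ independent squared standard normals. Once $n$ exceeds $\rho^{-1}d\log d$ by a constant factor, the minimax risk is asymptotic to
\[
\frac{\sigma^2d}{\kappa_K\,(n-\rho^{-1}d\log d)}.
\]
Least squares on an independent design has risk $\sigma^2d/(n-d-1)$. Thus the other coordinates cost about $d$ observations without selection, and $\rho^{-1}d\log d$ observations under an unknown selection rule.

The constant $\rho$ depends on whether the rejected candidates were stored. They have no rewards attached, and a Bayesian with a prior independent of the policy can discard them. A worst-case analysis, however, must allow the policy and the parameter to be related. The selected vector can then be correlated with the parameter, while the pool as a whole cannot. We use this fact to build a control variate and prove that it attains the optimal threshold. With two arms it lowers the threshold by the factor $4/(\pi-2)\approx3.5$.

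\section{Existing work}\label{sec:related}
The problem connects the Gaussian candidate model with the literature on inference after adaptive data collection.

\paragraph{Gaussian candidate pools.}
We use the experiment and normalization of \citet{MB2026}. \citet{SZB2026} study Bayes regret in the same model. In the Bayesian statements, the parameter is drawn independently of a given policy. Here the supremum is over the pair.

\paragraph{Lower bounds in adaptive regression.}
\citet{Khamaru2021} show that unrestricted adaptive covariates can inflate the squared error of one coordinate by a factor of order $d\log n$, even when the collection rule is known. Their bound applies for $n$ at least of order $d^3$. \citet{Lattimore2023} proves a related lower bound for linear and kernel regression. \citet{Lin2023} ask how the loss depends on the degree of adaptivity, and bound it when only a few coordinates are adaptive. \citet[Appendix~C]{Chandak2026} give an adaptive design with inflated error whose Gram matrix has the same law as that of a nonadaptive design. These lower-bound constructions choose the covariates directly, which a selector facing a Gaussian pool cannot do. For fixed $K$, Proposition~\ref{prop:known} rules out any dimension-dependent loss under a known policy, so a different mechanism is needed.

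\paragraph{Online debiasing.}
Normal limits for least squares require a stability condition on the design \citep{LaiWei1982}. \citet{Deshpande2018} avoid it with sequentially computed weights that need no knowledge of the policy. Our estimator for the selected record is their construction with a time-varying penalty, and its final stage is a randomized Kaczmarz-type iteration \citep{SV2009}. That some multiple of $d\log d$ observations suffices follows from their idea, and we claim no novelty for it. The new results are the lower bounds, the exact constants, and the use of rejected arms.

\paragraph{Unknown assignment rules and couplings.}
\citet{RobinsRitov1997} showed that an assignment rule can be absent from the likelihood and still be needed for uniform inference. Our lower bounds follow their principle of making the rule depend on the unknown regression function. The exact couplings below rest on a theorem of \citet{Strassen1965}. One step implements prescribed marginal selection probabilities, which is an elementary case of the problem solved by \citet{Border1991}. Revealing a Gaussian parameter in small pieces is in the spirit of stochastic localization \citep{Eldan2013}.

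\section{Our contributions}\label{sec:contributions}
Each risk bound below holds for all estimators and has a matching upper bound.
\begin{itemize}
\item \textbf{The minimax order in the proportional regime.}
Theorem~\ref{thm:prop} determines the risk up to constants for every pool size $K\geq2$, with and without rejected arms. Corollary~\ref{cor:interval} shows that coordinate credible intervals, and all other intervals of bounded length, lack policy-uniform coverage.
\item \textbf{A sharp threshold and an exact asymptotic risk.}
Theorem~\ref{thm:threshold} treats $n\sim c\,d\log d$ for every $c>0$ and every fixed $K\geq2$. Storing the rejected arms strictly lowers the threshold.
\item \textbf{A construction that conceals a shift.}
Proposition~\ref{prop:conceal} reduces the indistinguishability of two whole experiments to a coupling problem in $\R^{2K}$. Proposition~\ref{prop:masks} solves that problem at the costs needed for the sharp constants.
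\end{itemize}
\paragraph{Organization of the paper.}
Section~\ref{sec:setup} introduces the two records and their constants. Section~\ref{sec:main} states the minimax results, Section~\ref{sec:masks} states the construction behind them, and Section~\ref{sec:discussion} describes their limits. Appendices~\ref{app:main} and~\ref{app:masks} contain the proofs.

\section{Adaptive Gaussian bandit records}\label{sec:setup}
This section specifies what the analyst observes and the constants that appear in the answers. Throughout, $\sigma,\tau>0$ are fixed, and $\|\cdot\|$ is the Euclidean or operator norm.

\begin{defn}[Experiment]\label{def:experiment}
Round $t$ supplies independent candidates $x_{t,1},\ldots,x_{t,K}\sim N(0,I_d/d)$ and a uniform seed, all independent of the past. A policy $\pi\in\Pi_{d,K}$ picks an index $A_t$ as a measurable function of the history, the seed, and the candidates. With $x_t=x_{t,A_t}$, the reward is
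\[
Y_t=x_t\T\theta+\varepsilon_t,
\]
where $\varepsilon_t\sim N(0,\sigma^2)$ is fresh noise. The history $\F_t$ consists of the seeds, candidates, actions, and rewards through round $t$. The parameter is a fixed point of $\Theta_d=\{\theta:\|\theta\|^2\leq\tau^2d\}$.
\end{defn}
The radius is the typical norm under the prior $N(0,\tau^2I_d)$ of \citet{MB2026}, and it keeps the rewards of order one.

\begin{defn}[Records and minimax risks]\label{def:risk}
The \emph{selected record} is $(x_t,Y_t)_{t\leq n}$. The \emph{full record} is $\F_n$. For $\bullet\in\{\sel,\full\}$, put
\[
R^\bullet=R^\bullet_{d,K,n}
=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_d,\ \pi\in\Pi_{d,K}}
\E_{\theta,\pi}(\hat\theta-\theta_1)^2,
\]
where $\hat\theta$ ranges over real measurable functions of the corresponding record.
\end{defn}
By rotation, $\theta_1$ can be replaced by $v\T\theta$ for any fixed unit vector $v$. Clearly $R^\full\leq R^\sel\leq\tau^2d$.

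\begin{defn}[Rate constants]\label{def:rates}
Let $K\geq2$. For $z\in\R^K$ with nonzero coordinates, let $\ell=\ell(z)>0$ be the unique number for which the weights $q_a=(1-|z_a|/\ell)_+$ sum to one. Set
\begin{equation}\label{eq:psi}
\psi(z)=\ell^2-\sum_{a=1}^K(\ell-|z_a|)_+^2
=\sum_{a=1}^K\frac{q_a}{1-q_a}\,z_a^2 .
\end{equation}
For $Z\sim N(0,I_K)$, define
\[
\rho_K^\sel=\kappa_K=\E\min_{a\leq K}Z_a^2,
\qquad
\rho_K^\full=\E\psi(Z).
\]
\end{defn}
The sum of the weights is continuous in $\ell$ and increases strictly from $0$ to $K$ on $[\min_a|z_a|,\infty)$, so $\ell$ is well defined. Also $\ell\leq|z_1|+|z_2|$, with equality if $K=2$. Both expressions in \eqref{eq:psi} equal $\ell^2(1-\sum_aq_a^2)$. The first drives the upper bound and the second drives the lower bound. The second also shows that $\rho_K^\full>\rho_K^\sel$. For $K=2$ we have $\psi(z)=2|z_1z_2|$, and
\[
\rho_2^\sel=1-2/\pi,\qquad\rho_2^\full=4/\pi.
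\]

\section{Main results}\label{sec:main}
We begin with the regime in which spectral and Bayesian universality are known, and then find the sample size at which the parametric rate returns. All limits are as $d\to\infty$.

\subsection{The proportional regime}
\begin{thm}[Minimax order for every pool size]\label{thm:prop}
Suppose $n/d\to\gamma\in(0,\infty)$, and let $K=K_d\geq2$ be arbitrary. Then
\[
R^\sel\asymp d,
\qquad
R^\full\asymp d\min\Bigl\{1,\frac{K\log K}{\log d}\Bigr\}.
\]
For large $d$, the implied constants depend only on $\gamma,\sigma,\tau$.
\end{thm}
The lower bounds average over pairs $(\theta,\pi)$. For $K=2$, the averages that give the bound $d/\log d$ make $x_1,\ldots,x_n$ \emph{exactly} independent $N(0,I_d/d)$ vectors. No statistic of the design, spectral or otherwise, distinguishes them from independent sampling.

\begin{cor}[No short uniformly valid interval]\label{cor:interval}
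Under the assumptions of Theorem~\ref{thm:prop}, let $\hat I$ be an interval computed from record $\bullet$, with length bounded by a deterministic $o(\sqrt{R^\bullet})$. Then
\[
\limsup_{d\to\infty}\ \inf_{\theta\in\Theta_d,\ \pi\in\Pi_{d,K}}
\PP_{\theta,\pi}(\theta_1\in\hat I)\leq\frac12.
\]
\end{cor}
This applies to the central credible interval for $\theta_1$ of any fixed level under the prior $N(0,\tau^2I_d)$, because the posterior variance is at most $\tau^2$.

\begin{prop}[A known policy causes no such loss]\label{prop:known}
For each $\pi\in\Pi_{d,K}$, some estimator depending on $\pi$ and the full record has risk at most $K(\sigma^2+3\tau^2)d/(\kappa_K^2n)$ on $\Theta_d$.
\end{prop}

\subsection{The threshold for the parametric rate}
\begin{thm}[Sharp threshold and exact risk]\label{thm:threshold}
Fix $K\geq2$ and $\bullet\in\{\sel,\full\}$, and write $\rho=\rho_K^\bullet$. Suppose $n/(d\log d)\to c\in(0,\infty)$. If $c\rho\leq1$, then
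\[
R^\bullet=d^{\,1-c\rho+o(1)}.
\]
If $c\rho>1$, then
\[
R^\bullet=(1+o(1))\,\frac{\sigma^2d}{\kappa_K\,(n-\rho^{-1}d\log d)}.
\]
Both bounds are attained by one-pass estimators that are linear in the rewards.
\end{thm}
For example, take $K=2$ and $n\sim d\log d$. The full record gives risk of order $1/\log d$. The selected record gives risk $d^{2/\pi+o(1)}$.

\section{Policies that conceal a shift}\label{sec:masks}
This section describes the construction behind the lower bounds.

Consider two Gaussian laws for $\theta$ with a common covariance and means that differ by $\Delta$. A reward would ordinarily expose $x_t\T\Delta$. To prevent this, the selector first splits off a Gaussian component of $\theta$ along the current candidates. The components split off under the two hypotheses are coupled so that they cancel the discrepancy on at least one candidate, and that candidate is played. The price is an increase in $\|\Delta\|$. In the next definition, $Z$ represents the candidates' coordinates along $\Delta$, and $W$ represents the component split off.

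\begin{defn}[Mask]\label{def:mask}
Let $D$ be a measurable map from $\R^K$ to nonnegative diagonal matrices, and put $S(z)=\{a:D(z)_{aa}>0\}$. A \emph{mask} consists of random vectors $Z^+,W^+,Z^-,W^-\in\R^K$, a random index $A$, and an event $\mathcal E$ called success, such that
\[
Z^s\sim N(0,I_K),\qquad W^s\mid Z^s\sim N(0,D(Z^s)),\qquad s\in\{+,-\}.
\]
It has parameters $(L,\delta,\omega,H)$ if $\PP(\mathcal E)\geq1-\delta$, if on $\mathcal E$
\begin{equation}\label{eq:mask}
Z_A^+=Z_A^-,\qquad W_A^+-W_A^-=-Z_A^+,\qquad D(Z^+)=D(Z^-)\preceq L^2I_K,
\end{equation}
and if
\[
\E\bigl[\|W^+-W^-\|^2\ind_{\mathcal E}\bigr]\leq\omega,
\qquad
\E\,2^{|S(Z^+)|/2}\leq H,
\qquad
\E\,e^{(Z_A^+)^2/4}\leq H.
\]
The mask is \emph{full} if also $Z^+=Z^-$ on $\mathcal E$.
\end{defn}

An \emph{informed selector} is a selection rule that may also use $\theta$ and a private sequence $V$ of independent uniform variables. Fixing $(\theta,V)$ turns it into an element of $\Pi_{d,K}$. Hence, for any prior, the average loss on $\{\theta\in\Theta_d\}$ under an informed selector is at most the worst-case expected loss over $\Theta_d\times\Pi_{d,K}$.

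\begin{prop}[Indistinguishable experiments]\label{prop:conceal}
Let $d$ exceed a universal constant, let $K\leq\sqrt d$, and suppose a mask with parameters $(L,\delta,\omega,H)$ exists. Let $m^+\neq m^-$ be vectors in $\R^d$, let $\Sigma\succ0$, and put $\lambda=\max\{1+n/d,\|\Sigma^{-1}\|\}$. There are informed selectors, one for each sign $s$, with the following property. If $P^s$ is the law of the selected record under selector $s$ and the prior $N(m^s,\Sigma)$, then
\begin{equation}\label{eq:tv}
\TV(P^+,P^-)\leq n\delta+(n+3)e^{-d/50}
+C_*\frac{\lambda^2L^2\|m^+-m^-\|^2}{d}\exp\Bigl(\frac{\omega n}{d-K-2}\Bigr).
\end{equation}
Here $C_*$ depends only on $\sigma$ and $H$. If the mask is full, the same bound holds for the full record.
\end{prop}

\begin{prop}[Existence of masks]\label{prop:masks}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For $K=2$ there is a mask with parameters $(2,0,32,3)$.
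\item For all $K,d\geq2$ there is a full mask with parameters $(L,d^{-2},C,3)$, where $C\geq1$ is universal and $L^2=C\{1+\log d/(K\log K)\}$.
\item Fix $K\geq2$, $\eta\in(0,1)$, and $m\geq1$. For all large $L$ there is a mask with parameters $(L,L^{-m},\rho_K^\sel+\eta,2^K)$, and a full mask with parameters $(L,L^{-m},\rho_K^\full+\eta,2^K)$.
\end{enumerate}
\end{prop}
Parts (a) and (b) control the scale $L$, which governs Theorem~\ref{thm:prop}. Part (c) controls the cost $\omega$, which governs Theorem~\ref{thm:threshold}.

\section{Discussion}\label{sec:discussion}
The results are consistent with the universality theorems of \citet{MB2026}, and they mark a limit on extending them. For a coordinate, the average over the prior cannot be replaced by a supremum while uniformity over policies is retained. Changing the estimator does not help. Storing the policy removes the dimension-dependent loss for fixed $K$, and storing the pools removes an exactly quantified part of it.

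The least favorable policies are tuned to the parameter. They are legitimate tests of a guarantee claimed for all policies and parameters, but they say nothing about a particular algorithm such as Thompson sampling. Theorem~\ref{thm:threshold} is proved for fixed $K$. At and below the threshold it identifies only the exponent of the risk, and it does not describe the critical window. The constructions use Gaussian candidates and Gaussian noise.

\appendix
\section{Proofs of the main results}\label{app:main}
This appendix uses Propositions~\ref{prop:conceal} and~\ref{prop:masks}, which are proved independently in Appendix~\ref{app:masks}.

\subsection{Proof of Theorem~\ref{thm:prop}}
\begin{proof}
\textbf{Upper bounds.}
The estimator zero has risk at most $\tau^2d$. This settles the selected record, and also the full record when $K>(\log d)/8$. Otherwise put $T^2=(\log d)/(2K)\geq4$. Call a round extreme if $\sqrt d\,|e_1\T x_{t,a}|\geq T$ for every $a$. Since $\PP(|Z_1|\geq T)\geq e^{-T^2}$ for $T\geq2$, rounds are independently extreme with probability at least $d^{-1/2}$.

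Output $Y_t/(e_1\T x_t)$ for the first extreme round, and zero if there is none. The index of that round is independent of the noise and of the last $d-1$ coordinates of the candidates. Therefore the risk is at most
\[
\frac d{T^2}\Bigl(\sigma^2+\tau^2\E\max_{a\leq K}Z_a^2\Bigr)+\tau^2d\,e^{-n/\sqrt d}.
\]
Jensen's inequality gives $\E\max_aZ_a^2\leq4\log(\sqrt2K)$, so this is $O(dK\log K/\log d)$.

\textbf{A testing bound.}
Let $h\to\infty$ with $h\leq\tau\sqrt d/4$. Apply Proposition~\ref{prop:conceal} with $m^\pm=\pm he_1$ and $\Sigma=\tau^2I_d/4$. Under prior $s$, with probability tending to one, $\theta\in\Theta_d$ and $s\theta_1\geq h/2$. Every estimator satisfies $P^+(\hat\theta\leq0)+P^-(\hat\theta>0)\geq1-\TV(P^+,P^-)$. Hence
\begin{equation}\label{eq:testing}
\sup_{\theta\in\Theta_d,\,\pi}\PP_{\theta,\pi}\bigl(|\hat\theta-\theta_1|\geq h/2\bigr)
\geq\frac{1-\TV(P^+,P^-)}2-o(1),
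\end{equation}
uniformly over estimators.

\textbf{Lower bounds.}
A selector may use only the first $K'\leq K$ candidates. The others are then independent of the rest of the record and do not affect total variation. For the selected record, take $K'=2$ and Proposition~\ref{prop:masks}(a). For the full record, take $K'=\min\{K,\lfloor\log d\rfloor\}$ and Proposition~\ref{prop:masks}(b). In both cases $\lambda$, $\omega$, and $H$ are bounded, and $n\delta\to0$. Thus
\begin{equation}\label{eq:tv-prop}
\TV(P^+,P^-)\leq o(1)+C(\gamma,\sigma,\tau)L^2h^2/d.
\end{equation}
Take $h^2$ to be a small constant times $d/L^2$. Then \eqref{eq:testing} bounds $R^\bullet$ below by a constant times $d/L^2$, which is the asserted order in each case.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:interval}}
\begin{proof}
The preceding proof shows that $R^\bullet\asymp d/L^2\to\infty$. Choose $h\to\infty$ larger than the bound on the length of $\hat I$, with $h^2=o(d/L^2)$. The right side of \eqref{eq:tv-prop} tends to zero. Now apply \eqref{eq:testing} to the midpoint of $\hat I$.
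\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}
\begin{proof}
The matrix $Q_t=\E(x_tx_t\T\mid\F_{t-1})$ is determined by the policy and the history. Since $(v\T x_t)^2\geq\min_a(v\T x_{t,a})^2$ for every $v$, we have $Q_t\succeq\kappa_KI_d/d$. Put $v_t=Q_t^{-1}e_1$. Given $\F_{t-1}$, the variable $(v_t\T x_t)Y_t$ has mean $\theta_1$. Its second moment is at most
\[
\sum_{a=1}^K\E\bigl[(v_t\T x_{t,a})^2\{(\theta\T x_{t,a})^2+\sigma^2\}\bigm|\F_{t-1}\bigr]
\leq\frac{K\|v_t\|^2}{d}(3\tau^2+\sigma^2).
\]
Average these variables over $t\leq n$ and use $\|v_t\|\leq d/\kappa_K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
Constants in this proof may depend on $K,\sigma,\tau,c$.

\textbf{Form of the estimator.}
We choose scalars $w_t$ and vectors $b_t$ before seeing $Y_t$, with $\E(b_t\mid\F_{t-1})=0$. Set
\[
r_0=e_1,\qquad r_t=r_{t-1}+b_t-w_tx_t,\qquad\hat\theta=\sum_{t=1}^nw_tY_t.
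\]
Telescoping gives
\begin{equation}\label{eq:error}
\hat\theta-\theta_1=\sum_{t=1}^nM_t-r_n\T\theta,
\qquad M_t=w_t\varepsilon_t+b_t\T\theta.
\end{equation}
The $M_t$ are martingale differences for every $(\theta,\pi)$.

\textbf{Contraction steps.}
Write $r=r_{t-1}$. If $r=0$, take $w_t=0$ and $b_t=0$. Otherwise put $u=r/\|r\|$ and decompose $\sqrt d\,x_{t,a}=Z_au+g_a$ with $g_a\perp u$. Given $\F_{t-1}$, the vector $Z\sim N(0,I_K)$ is independent of the centered matrix $\Gamma=[g_1\ \cdots\ g_K]$. For the selected record let $y=Z$. For the full record let $y_a=\sign(Z_a)\max\{|Z_a|,\ell(Z)\}$. With $v=y-Z$ and $A=A_t$, take
\[
w_t=\frac{\|r\|\,y_A}{\sqrt d},\qquad b_t=\frac{\|r\|}{d}\,\Gamma v.
\]
The vector $b_t$ does not depend on the action and has conditional mean zero. For the selected record, $w_t=r\T x_t$ and $b_t=0$, so no rejected arm is used. In both cases
\[
\frac{r_t}{\|r\|}=\Bigl(1-\frac{y_AZ_A}d\Bigr)u+\frac1d\,\Gamma(v-y_Ae_A).
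\]
We have $\|y\|+\|v\|\leq C\|Z\|$ and $\|v-y_Ae_A\|^2-2y_AZ_A=\|v\|^2-y_A^2$. Therefore
\[
\frac{\|r_t\|^2}{\|r\|^2}
\leq1-\frac{y_A^2-\|v\|^2}d+\frac{C\|Z\|^4}{d^2}
+\frac{C\|Z\|^2}d\Bigl\|\frac{\Gamma\T\Gamma}d-I_K\Bigr\|.
\]
Whatever the action, $y_A^2-\|v\|^2$ is at least $\min_aZ_a^2$ for the selected record and at least $\psi(Z)$ for the full record. The last matrix norm has mean $O(d^{-1/2})$. So, for a deterministic $\rho_d=\rho-O(d^{-1/2})$,
\[
\E(\|r_t\|^2\mid\F_{t-1})\leq(1-\rho_d/d)\|r\|^2,
\qquad
\E(M_t^2\mid\F_{t-1})\leq C\|r\|^2/d.
\]
The second bound uses $\|\theta\|^2\leq\tau^2d$. If contraction steps are used in rounds $n_1+1,\ldots,n$, summing a geometric series gives a constant $P>0$ such that
\begin{equation}\label{eq:contraction}
\sum_{t>n_1}\E M_t^2\leq P\,\E\|r_{n_1}\|^2,
\qquad
\E(r_n\T\theta)^2\leq\tau^2d\,e^{-\rho_d(n-n_1)/d}\,\E\|r_{n_1}\|^2.
\end{equation}
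Taking $n_1=0$ gives $R^\bullet\leq2P+d^{1-c\rho+o(1)}$. This is the upper bound for $c\rho\leq1$.

\textbf{Upper bound above the threshold.}
Fix $0<\eta<c\rho-1$ and put $n_1=n-\lceil(1+\eta)\rho^{-1}d\log d\rceil$. Let
\[
k_d=\E\min_{a\leq K}\frac{(e_1\T x_{1,a})^2}{\max\{1,\|x_{1,a}\|^2\}}.
\]
Then $k_d\leq1/d$, and $dk_d\to\kappa_K$ by dominated convergence. Define positive numbers backward by $p_{n_1}=P$ and $p_{t-1}=p_t-k_dp_t^2/(\sigma^2+p_t)$. For $t\leq n_1$ use $b_t=0$ and $w_t=p_tr_{t-1}\T x_t/(\sigma^2+p_t\|x_t\|^2)$. Then
\[
\sigma^2w_t^2+p_t\|r_t\|^2
=p_t\|r_{t-1}\|^2-\frac{p_t^2(r_{t-1}\T x_t)^2}{\sigma^2+p_t\|x_t\|^2}.
\]
By rotational invariance of the pool, the conditional mean of the right side is at most $p_{t-1}\|r_{t-1}\|^2$. Hence $\sum_{t\leq n_1}\E M_t^2+P\,\E\|r_{n_1}\|^2\leq p_0$. Use contraction steps afterward. By \eqref{eq:contraction}, the martingale in \eqref{eq:error} has variance at most $p_0$, and $\E(r_n\T\theta)^2\leq d^{-\eta+o(1)}p_0$. Thus $R^\bullet\leq(1+o(1))p_0$.

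The function $F(p)=\sigma^2/p-\log p$ is convex, with derivative $-(\sigma^2+p)/p^2$. Therefore $F(p_{t-1})\geq F(p_t)+k_d$, and $F(p_0)\geq F(P)+n_1k_d\to\infty$. It follows that $p_0\to0$ and $F(p_0)\sim\sigma^2/p_0$. So $p_0\leq(1+o(1))\sigma^2d/(\kappa_Kn_1)$. Let $\eta\downarrow0$.

\textbf{Lower bound below the threshold.}
For the rest of the proof, fix a small $\eta>0$. Use the mask of Proposition~\ref{prop:masks}(c) for record $\bullet$, with $L=d^\eta$ and $m\geq2/\eta$. It has $\delta\leq d^{-2}$ and $\omega=\rho+\eta$.

If $c\rho<1$, take $h^2=d^{1-c(\rho+\eta)-3\eta}$ in \eqref{eq:testing}, whose derivation did not use $n\asymp d$. Here $\lambda=O(\log d)$, so the last term of \eqref{eq:tv} is $d^{-\eta+o(1)}$. Thus $R^\bullet\geq(1/8-o(1))h^2$. Let $\eta\downarrow0$.

\textbf{Lower bound at and above the threshold.}
Suppose $c\rho\geq1$, and now put
\[
n_2=\Bigl\lfloor\frac{(1-3\eta)\,d\log d}{\rho+\eta}\Bigr\rfloor,
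\qquad n_1=n-n_2\asymp d\log d,
\qquad\nu_d=\frac{\sigma^2d}{\kappa_Kn_1}.
\]
Draw $\theta\sim N(0,\tau^2I_d/4)$. In the first $n_1$ rounds, select the candidate with the smallest absolute first coordinate. The posterior is $N(\bar m,\bar\Sigma)$, with $\bar\Sigma^{-1}=4\tau^{-2}I_d+\sigma^{-2}\sum_{t\leq n_1}x_tx_t\T$. With probability tending to one,
\begin{equation}\label{eq:phase-one}
\nu:=\bar\Sigma_{11}\geq\frac1{(\bar\Sigma^{-1})_{11}}\geq(1-\eta)\nu_d,
\qquad
\|\bar\Sigma^{-1}\|\leq C\log d.
\end{equation}
The first claim follows from the law of large numbers. The second follows by comparison with the Gram matrix of all $Kn_1$ candidates.

Let $f=\bar\Sigma e_1/\sqrt\nu$. Then $f_1=\sqrt\nu$, $ff\T\preceq\bar\Sigma$, and $\|f\|\leq\tau/2$. Put $\Sigma=\bar\Sigma-(1-\eta)ff\T$, so that $\Sigma\succeq\eta\bar\Sigma$ and $\Sigma_{11}=\eta\nu$. The posterior is the marginal law of $\theta$ in the model
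\[
\zeta\sim N(0,1),\qquad\theta\mid\zeta\sim N\bigl(\bar m+\sqrt{1-\eta}\,\zeta f,\ \Sigma\bigr).
\]
The selector privately samples $\zeta$ from its conditional law given $\theta$. Given $\F_{n_1}$ and $|\zeta|$, the sign $s$ of $\zeta$ is uniform. Given also $s$, we have $\theta\sim N(m^s,\Sigma)$ with $m^\pm=\bar m\pm\sqrt{1-\eta}\,|\zeta|f$. In the last $n_2$ rounds, use selector $s$ of Proposition~\ref{prop:conceal}, whose construction is measurable in $(m^+,m^-,\Sigma)$. Let $\alpha\in[0,1]$ be the conditional total variation distance between the two resulting records. On the event \eqref{eq:phase-one}, inequality \eqref{eq:tv} gives $\alpha\leq o(1)+\zeta^2d^{-\eta+o(1)}$. Hence $\E\alpha\to0$.

Fix $M>0$ and use the bounded metric $\varrho(a,b)=\min\{|a-b|/\sqrt\nu,M\}$. Every real $a$ satisfies
\[
\tfrac12\varrho(a,m_1^+)^2+\tfrac12\varrho(a,m_1^-)^2
\geq\tfrac14\varrho(m_1^+,m_1^-)^2=\min\{(1-\eta)\zeta^2,M^2/4\}.
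\]
Write $J_M$ for the mean of the right side. Then every estimator has
$\E\varrho(\hat\theta,m_1^s)^2\geq J_M-M^2\E\alpha$.
Also $\E\varrho(\theta_1,m_1^s)^2\leq\eta$. For $M$ large enough that $J_M>\eta$, Minkowski's inequality gives
\[
\E\varrho(\hat\theta,\theta_1)^2\geq(\sqrt{J_M}-\sqrt\eta)^2-o(1).
\]
Since $\varrho$ is bounded, restricting to \eqref{eq:phase-one} and $\{\theta\in\Theta_d\}$ changes this expectation by $o(1)$. Thus
$\liminf R^\bullet/\nu_d\geq(1-\eta)(\sqrt{J_M}-\sqrt\eta)^2$.
If $c\rho=1$, this shows $R^\bullet\geq d^{-o(1)}$. If $c\rho>1$, let $M\to\infty$ and then $\eta\downarrow0$.
\end{proof}

\section{Proofs of the concealment results}\label{app:masks}
We first turn a mask into two experiments, and then construct the masks.

\subsection{Proof of Proposition~\ref{prop:conceal}}
\begin{proof}
\textbf{An auxiliary chain.}
The chain does not involve $\theta$. Its state is $(m_t^+,m_t^-,\Sigma_t)$, initially $(m^+,m^-,\Sigma)$. Put $\Delta_t=m_t^+-m_t^-$. In round $t$, write $\Delta=\Delta_{t-1}$ and $u=\Delta/\|\Delta\|$. Draw a fresh copy of the mask and, independently of it, independent vectors $g_1,\ldots,g_K\sim N(0,I_d-uu\T)$. For each sign $s$, the vectors
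\[
x_a^s=(Z_a^su+g_a)/\sqrt d,\qquad a\leq K,
\]
form a pool of independent $N(0,I_d/d)$ candidates. Let $\Gamma^s$ have columns $g_a$ for $a\in S(Z^s)$, and put $\widetilde\Gamma^s=\Gamma^s\{(\Gamma^s)\T\Gamma^s\}^{-1}$. Restricting $W^s$ and $D(Z^s)$ to $S(Z^s)$, define
\[
\xi^s=\|\Delta\|\,\widetilde\Gamma^sW^s,
\qquad
B^s=\|\Delta\|^2\,\widetilde\Gamma^sD(Z^s)(\widetilde\Gamma^s)\T.
\]
Given the past and pool $s$, the vector $\xi^s$ is $N(0,B^s)$. The chain \emph{stops} if the mask fails or if $B^s\not\preceq\Sigma_{t-1}/2$ for some $s$.

If it does not stop, \eqref{eq:mask} shows that $\Gamma^s$, $B^s$, and $x_A^s$ do not depend on $s$. Call them $\Gamma_t$, $B_t$, and $x_t$. Almost surely $Z_A^+\neq0$, so \eqref{eq:mask} also forces $A\in S(Z^+)$. The columns of $\widetilde\Gamma^s$ are orthogonal to $u$ and dual to those of $\Gamma^s$. Therefore
\[
x_t\T(\Delta+\xi^+-\xi^-)=\frac{\|\Delta\|}{\sqrt d}\,(Z_A^++W_A^+-W_A^-)=0.
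\]
Thus $\mu=x_t\T(m_{t-1}^s+\xi^s)$ does not depend on $s$ either. With $Q=\Sigma_{t-1}-B_t$, complete the round by drawing $Y_t\sim N(\mu,\sigma^2+x_t\T Qx_t)$ and setting
\begin{equation}\label{eq:update}
m_t^s=m_{t-1}^s+\xi^s+\frac{Qx_t(Y_t-\mu)}{\sigma^2+x_t\T Qx_t},
\qquad
\Sigma_t^{-1}=Q^{-1}+\sigma^{-2}x_tx_t\T.
\end{equation}
Then $\Delta_t=\Delta+\xi^+-\xi^-$. The increment is orthogonal to $\Delta$, so $\|\Delta_t\|$ is nondecreasing and $u$ is always defined.

\textbf{Realization by an informed selector.}
Fix $s$ and draw $\theta\sim N(m^s,\Sigma)$. Selector $s$ keeps a private copy of the chain. We show by induction that its completed rounds have the law just described, and that, given all chain variables through a completed round $t$,
\begin{equation}\label{eq:filter}
\theta\sim N(m_t^s,\Sigma_t).
\end{equation}
In round $t$ the selector reads $Z^s$ and $g_1,\ldots,g_K$ from the actual pool, which is independent of $\theta$ and the past. It computes $B^s$ and tests whether $B^s\preceq\Sigma_{t-1}/2$. If so, consider the Gaussian model
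\begin{equation}\label{eq:split}
W^s\sim N(0,D(Z^s)),\qquad
\theta\mid W^s\sim N(m_{t-1}^s+\xi^s,\ \Sigma_{t-1}-B^s).
\end{equation}
Its $\theta$-marginal is $N(m_{t-1}^s,\Sigma_{t-1})$, which by induction is the actual conditional law of $\theta$. The selector samples $W^s$ from its conditional law given $\theta$ in this model. The pair $(W^s,\theta)$ then has law \eqref{eq:split} given the past and the pool.

Next the selector samples the rest of the mask, including $A$ and $\ind_{\mathcal E}$, from its conditional law given $(Z^s,W^s)$, and plays $A$. This draw does not change the conditional law of $\theta$. If the chain has not stopped, the actual reward therefore has conditional law $N(\mu,\sigma^2+x_t\T Qx_t)$. Gaussian conditioning gives \eqref{eq:filter} with the updates \eqref{eq:update}. When the test fails, and in all rounds after a stop, the selector plays an independent copy of $A$.

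On the event that the chain completes $n$ rounds, its selected record is common to both signs. For a full mask, so are the pools and actions. The seeds are unused and can be taken common as well. Both $P^+$ and $P^-$ dominate the law of this common record restricted to that event. Hence
\[
\TV(P^+,P^-)\leq\PP(\text{the chain stops by round }n).
\]
To bound this probability, freeze the state after a stop but keep drawing masks and vectors $g_a$. Write $\Gamma_t$ for $\Gamma^+$ in every round.

\textbf{Growth of the shift.}
Given the past and the mask, $\Gamma_t\T\Gamma_t$ is a Wishart matrix of size $j=|S(Z^+)|$ with $d-1$ degrees of freedom. Its inverse has mean $I_j/(d-j-2)$. In a completed round,
\[
\|\Delta_t\|^2=\|\Delta_{t-1}\|^2\bigl\{1+(W^+-W^-)\T(\Gamma_t\T\Gamma_t)^{-1}(W^+-W^-)\bigr\}.
\]
Completion implies success, so
\begin{equation}\label{eq:growth}
\E\|\Delta_n\|^2\leq\|\Delta_0\|^2\exp\{\omega n/(d-K-2)\}.
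\end{equation}

\textbf{A good event.}
Let $N_t$ be symmetric matrices of norm at most one, each determined before round $t$. For a fixed unit vector $v$, the conditional mean of $\exp(\|\Gamma_t\T N_tv\|^2/4)$ given the past is at most $\E2^{|S(Z^+)|/2}\leq H$. The unit sphere has a $1/4$-net of size $9^d$, and the norm of a positive semidefinite matrix is at most twice the maximum of its quadratic form on this net. With $C_1=8(\log H+4)$, Markov's inequality and a union bound give
\begin{equation}\label{eq:net}
\Bigl\|\sum_{t\leq n}N_t\Gamma_t\Gamma_t\T N_t\Bigr\|\leq C_1\lambda d
\end{equation}
with probability at least $1-e^{-d}$. Let $\mathcal G$ be the event on which the following hold:
\begin{enumerate}[label=(\roman*)]
\item all $n$ masks succeed;
\item $\Gamma_t\T\Gamma_t\succeq(d/2)I$ for all $t\leq n$;
\item \eqref{eq:net} holds for $N_t=I_d$ and for $N_t=\Sigma_{t-1}^{-1}/\|\Sigma_{t-1}^{-1}\|$;
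\item the sum of $(Z_A^+)^2$ over the $n$ rounds is at most $C_1\lambda d$.
\end{enumerate}
The least singular value of a $(d-1)\times K$ standard Gaussian matrix is below $\sqrt{d-1}-\sqrt K-a$ with probability at most $e^{-a^2/2}$ \citep[Theorem~II.13]{DS2001}. Taking $a=\sqrt d/5$ shows that (ii) fails with probability at most $ne^{-d/50}$. The exponential moment in Definition~\ref{def:mask} shows that (iv) fails with probability at most $e^{-d}$. Thus $\PP(\mathcal G^c)\leq n\delta+(n+3)e^{-d/50}$.

\textbf{The covariance is not exhausted.}
Put $\Lambda=(1+4C_1/\sigma^2)\lambda$ and $\beta=L^2\|\Delta_n\|^2/d$. We claim that the chain completes $n$ rounds on the event
\[
\mathcal G\cap\{\beta\leq(32C_1\lambda\Lambda)^{-1}\}.
\]
On this event, in every round that the chain reaches, $B_t\preceq\beta d\,\Gamma_t(\Gamma_t\T\Gamma_t)^{-2}\Gamma_t\T$. By (ii),
\[
\|B_t\|\leq2\beta,\qquad B_t\preceq(4\beta/d)\,\Gamma_t\Gamma_t\T.
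\]
Also $x_tx_t\T\preceq(2/d)\{(Z_A^+)^2I_d+\Gamma_t\Gamma_t\T\}$. By (iii) and (iv), the sum of $x_tx_t\T$ over completed rounds has norm at most $4C_1\lambda$.

Suppose the rounds before $t$ are completed and $\|\Sigma_j^{-1}\|\leq2\Lambda$ for $j<t$. Then $\|B_t\|\leq1/(4\Lambda)$, so $B_t\preceq\Sigma_{t-1}/2$ and round $t$ is completed. The inequality $(I-X)^{-1}\preceq I+2X$ for $0\preceq X\preceq I/2$ gives, for $j\leq t$,
\[
(\Sigma_{j-1}-B_j)^{-1}\preceq\Sigma_{j-1}^{-1}+2\Sigma_{j-1}^{-1}B_j\Sigma_{j-1}^{-1}.
\]
Summing \eqref{eq:update} and using (iii), we obtain
\[
\|\Sigma_t^{-1}\|\leq\Lambda+2(2\Lambda)^2\,\frac{4\beta}d\,C_1\lambda d\leq2\Lambda.
\]
This proves the claim by induction. Markov's inequality for $\beta$ and \eqref{eq:growth} now give \eqref{eq:tv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:masks}(a) and (b)}
\begin{lem}[Agreement in one coordinate]\label{lem:agree}
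Let $k\geq2$, and let $\mu,\nu$ be equivalent probability measures on a Euclidean space. Suppose that $\int(d\mu/d\nu)^2d\nu$ and $\int(d\nu/d\mu)^2d\mu$ are both at most $(k+1)/2$. Then $\mu^{\otimes k}$ and $\nu^{\otimes k}$ have a coupling $(X,X')$ such that, almost surely, $X_a=X_a'$ for some $a$.
\end{lem}
\begin{proof}
By \citet[Theorem~11]{Strassen1965}, two laws on Polish spaces have a coupling supported on a closed relation if, for every open set $U$, the first law of $U$ is at most the second law of the set of points related to $U$. Agreement in some coordinate is a closed relation. Let $U_a$ be the coordinate projections of $U$. Then $U\subset\prod_aU_a$, and the points unrelated to $U$ form $\prod_aU_a^c$. It suffices to show that
\[
\prod_a\mu(U_a)+\prod_a\nu(U_a^c)\leq1.
\]
By the arithmetic--geometric mean inequality, this follows if $x^k+y^k\leq1$ for each pair $x=\mu(U_a)$, $y=\nu(U_a^c)$. Cauchy--Schwarz gives $x^2\leq\frac{k+1}2(1-y)$ and $y^2\leq\frac{k+1}2(1-x)$. There is nothing to prove if $x^k,y^k\leq1/2$. Otherwise, by symmetry, assume $y^k>1/2$. Then
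\[
1-y^k=(1-y)(1+y+\cdots+y^{k-1})\geq\tfrac{k+1}2(1-y)\geq x^2\geq x^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (a)]
Let $Z\sim N(0,1)$ and $W\sim N(0,4)$ be independent. Let $\mu$ be the law of $(Z,W+Z)$ and $\nu$ the law of $(Z,W)$. Both integrals in Lemma~\ref{lem:agree} equal $\E e^{Z^2/4}=\sqrt2<3/2$. Apply the lemma with $k=2$, and write $X_a=(Z_a^+,W_a^++Z_a^+)$ and $X_a'=(Z_a^-,W_a^-)$. Let $A$ be the first index of agreement. Then \eqref{eq:mask} holds almost surely with $D=4I_2$. Finally, $\E\|W^+-W^-\|^2\leq4\tr D=32$ and $\E e^{(Z_A^+)^2/4}\leq2\sqrt2<3$.
\end{proof}

\begin{proof}[Proof of part (b)]
Take $Z^+=Z^-=Z\sim N(0,I_K)$, with ordered absolute values $|Z|_{(1)}\leq\cdots\leq|Z|_{(K)}$. Put $k=\lfloor K/2\rfloor+1$. The event $\mathcal R=\{|Z|_{(2)}>2\}$ has probability at most $K20^{1-K}$. Let $S$ index the $k$ smallest absolute values on $\mathcal R$, and the two smallest otherwise.

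Put $v=1/\log\{(|S|+1)/2\}$. For $\mu=N(0,v)$ and $\nu=N(-1,v)$, both integrals in Lemma~\ref{lem:agree} equal $e^{1/v}=(|S|+1)/2$. Given $S$, draw the resulting coupling $(X_a,X_a')_{a\in S}$ independently of $Z$, and let $A$ be its first index of agreement. Set
\[
W_a^+=Z_aX_a,\qquad W_a^-=Z_a(X_a'+1),\qquad D(Z)_{aa}=vZ_a^2\qquad(a\in S),
\]
and set these quantities to zero off $S$. The conditional laws are as required, and $W_A^+-W_A^-=-Z_A$.

At least $K/2$ coordinates have absolute value at least $|Z|_{(k)}$. Hence $\PP(|Z|_{(k)}>T)\leq2^Ke^{-KT^2/4}$, which is at most $d^{-2}$ for $T^2=4+8(\log d)/K$. Let $\mathcal E=\{|Z|_{(k)}\leq T\}$. On $\mathcal E$,
\[
\|D(Z)\|\leq\max\Bigl\{\frac4{\log(3/2)},\frac{T^2}{\log\{(k+1)/2\}}\Bigr\}
\leq C\Bigl(1+\frac{\log d}{K\log K}\Bigr).
\]
Next, $\E\|W^+-W^-\|^2\leq4\E\tr D(Z)\leq4(8+\E\|Z\|^2\ind_{\mathcal R})/\log(3/2)$, which is bounded uniformly in $K$ by Cauchy--Schwarz. Finally, since $|Z_A|\leq|Z|_{(k)}$,
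\[
\E2^{|S|/2}\leq2+2^{K/2}K20^{1-K}\leq3,
\qquad
\E e^{Z_A^2/4}\leq\frac2K\sum_a\E e^{Z_a^2/4}\leq3.\qedhere
\]
\end{proof}

When $K=2$, this mask has $S=\{1,2\}$, so $A$ is independent of $Z$. In either experiment of Proposition~\ref{prop:conceal}, averaged over $(\theta,V)$, each action is then independent of the current pool and the past record. The selected vectors are therefore independent $N(0,I_d/d)$, as stated after Theorem~\ref{thm:prop}.

\subsection{Proof of Proposition~\ref{prop:masks}(c)}
Write $\phi_L$ for the density of $N(0,L^2I_K)$.

\begin{lem}[Approximate deconvolution]\label{lem:deconv}
Fix integers $K,j\geq1$. Let $J$ be a random vector in $\R^K$ with $\|J\|\leq b$. There is a probability density $r$, measurable in $b$ and the law of $J$, such that an independent $R\sim r$ satisfies
\[
\TV\bigl(\mathrm{Law}(R+J),N(0,L^2I_K)\bigr)\leq C_{K,j}(b/L)^j.
\]
If $b=\sqrt L$ and $L\to\infty$, then $r/\phi_L\to1$ uniformly on $\{\|w\|\leq2L^{5/4}\}$ and uniformly in $J$.
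\end{lem}
\begin{proof}
Rescale so that $L=1$. If $b>1$, take $r=\phi_1$. Otherwise let $\mathcal Tf(x)=\E f(x-J)$ and put $f=\sum_{i=0}^{j-1}(I-\mathcal T)^i\phi_1$. Then $\int f=1$ and $\mathcal Tf=\phi_1-(I-\mathcal T)^j\phi_1$. The function $(I-\mathcal T)^i\phi_1$ is an average of $i$-fold differences with steps of length at most $b$. Bounding these by derivatives gives
\[
|(I-\mathcal T)^i\phi_1(x)|\leq C\,b^i(1+\|x\|)^ie^{ib\|x\|}\phi_1(x),\qquad1\leq i\leq j.
\]
Thus $\|\mathcal Tf-\phi_1\|_{L^1}\leq Cb^j$. Also $|f/\phi_1-1|\leq Cb(1+\|x\|)$ wherever $b(1+\|x\|)\leq1$. In particular, there is $c_0>0$ such that $f(x)<0$ implies $b(1+\|x\|)>c_0$. Hence
\[
\int f_-\leq\int\{b(1+\|x\|)/c_0\}^j|f(x)|\,dx\leq Cb^j.
\]
The density $r=f_+/\int f_+$ satisfies $\|r-f\|_{L^1}\leq2\int f_-$, which proves the first assertion. In the second, the rescaled quantities satisfy $b=L^{-1/2}$ and $\|x\|\leq2L^{1/4}$, so $b(1+\|x\|)\to0$.
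\end{proof}

\begin{proof}[Proof of part (c)]
Both masks have $D=L^2I_K$. The value $H=2^K$ is then valid, since $2^{K/2}$ and $\sqrt2K$ are at most $2^K$. It suffices to construct variables for which the law of $W^s$ given $Z^s$ is within average total variation $O(L^{-m-1})$ of $N(0,L^2I_K)$, and for which success has probability $1-O(L^{-m-1})$. Indeed, a conditional maximal coupling then replaces $W^s$ by a vector with exactly the required law, and we count any disagreement as failure. We use Lemma~\ref{lem:deconv} with $j\geq2m+2$.

\textbf{The full mask.}
Take $Z^+=Z^-=Z$. For an even integer $N$, let $q=q(Z)$ minimize
\[
\Psi(q,Z)=\sum_b\frac{q_b}{1-q_b}Z_b^2
\]
over probability vectors with coordinates in $\{0,1/N,\ldots,1-1/N\}$. The minimum is at most $Z_1^2+Z_2^2$. By \eqref{eq:psi} and continuity, its upper limit as $N\to\infty$ is at most $\psi(Z)$. The reverse Fatou lemma lets us fix $N$ with $\E\Psi(q,Z)\leq\rho_K^\full+\eta$.

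Define $h_1,\ldots,h_K\in\R^K$ by
\[
(h_a)_a=-Z_a,\qquad(h_a)_b=\frac{q_b}{1-q_b}Z_b\quad(b\neq a).
\]
A coordinatewise computation gives $\sum_aq_ah_a=0$ and $\sum_aq_a\|h_a\|^2=\Psi(q,Z)$. List labels $a_1\leq\cdots\leq a_N$, with label $a$ occurring $Nq_a$ times, and put $y_i=h_{a_1}+\cdots+h_{a_i}$. This path is closed: $y_N=y_0=0$. Moreover $\|y_i\|\leq N^2\|Z\|$.

Let $I$ be uniform on $\{1,\ldots,N\}$ and independent of $Z$. Given $Z$, the vectors $y_I$ and $y_{I-1}$ have the same law. Draw $R$ from Lemma~\ref{lem:deconv} for this law, independently of $I$, and set
\[
W^+=R+y_I,\qquad W^-=R+y_{I-1},\qquad A=a_I.
\]
Then $W^+-W^-=h_A$, and $A$ has conditional law $q$. So \eqref{eq:mask} holds, and the cost is $\E\Psi(q,Z)$. The average total variation error is at most $C\,\E(N^2\|Z\|/L)^j=O(L^{-j})$.

\textbf{The mask for the selected record.}
Consider the selection probabilities
\[
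\chi_a(z)=(1-\eta)\ind\{|z_a|=\textstyle\min_b|z_b|\}+\eta/K.
\]
Let $(A,\zeta)$ be distributed as the index and value that this rule selects from a standard Gaussian vector. Its density at $(a,x)$ is $p(x)\phi(x)$, where $\phi$ is the standard normal density and $p$ is an even function with values in $[0,1]$. Also $\E\zeta^2\leq\kappa_K+\eta$.

Put $J(a,x)=\frac x2\ind\{|x|\leq\sqrt L\}\,e_a$. The vector $J=J(A,\zeta)$ has a symmetric law. Draw an independent $R\sim r$ from Lemma~\ref{lem:deconv} with $b=\sqrt L$, and set $W^s=R-sJ$. Each $W^s$ is within total variation $O(L^{-j/2})$ of $N(0,L^2I_K)$. When $|\zeta|\leq\sqrt L$, we have $W^+-W^-=-\zeta e_A$. It remains to construct a standard Gaussian $Z^s$, independent of $W^s$, such that $Z_A^s=\zeta$ with high probability.

Fix $s$ and $\|w\|\leq L^{5/4}$. Given $W^s=w$, the density of $(A,\zeta)$ is
\begin{equation}\label{eq:interim}
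p(x)\phi(x)\,\frac{r(w+sJ(a,x))}{\E\,r(w+sJ)}=:\{p(x)+f_a(x)\}\phi(x).
\end{equation}
For $\|y\|\leq\sqrt L$ we have $\phi_L(w+y)/\phi_L(w)=\exp\{O(L^{-1/4})\}$. With the second assertion of Lemma~\ref{lem:deconv}, this shows that $\sup_{a,x}|f_a(x)|\to0$, uniformly in $w$. Put $\bar f_a=\int f_a\phi$. Since \eqref{eq:interim} has total mass one, $\sum_a\bar f_a=0$. Define
\[
\chi_a^{w,s}(z)=\chi_a(z)+f_a(z_a)-\frac1{K-1}\sum_{b\neq a}\{f_b(z_b)-\bar f_b\}.
\]
These numbers sum to one. They are nonnegative for large $L$, because $\chi_a\geq\eta/K$. Integrating out the coordinates other than $a$ gives $p(z_a)+f_a(z_a)$. So the index and value that this rule selects from a standard Gaussian vector have exactly the law \eqref{eq:interim}.

Given $W^s=w$ and $(A,\zeta)$, draw $Z^s$ from the conditional law of that Gaussian vector given that the rule selects index $A$ and value $\zeta$. If $\|W^s\|>L^{5/4}$, draw $Z^s\sim N(0,I_K)$ independently instead. In both cases the law of $Z^s$ given $W^s$ is $N(0,I_K)$, so the two are independent. Let
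\[
\mathcal E=\{|\zeta|\leq\sqrt L,\ \|W^+\|\leq L^{5/4},\ \|W^-\|\leq L^{5/4}\}.
\]
Gaussian tail bounds and the total variation estimate give $\PP(\mathcal E^c)=O(L^{-j/2})$. On $\mathcal E$ we have $Z_A^+=Z_A^-=\zeta$ and $W^+-W^-=-\zeta e_A$. Thus \eqref{eq:mask} holds, with cost at most $\E\zeta^2\leq\rho_K^\sel+\eta$.
\end{proof}

\end{document}
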